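\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{\Large\bf Abstention and Two-Agent Collusion in Normed Spaces: A Characterization of Chamber Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A society of $n$ agents chooses a point in a $d$-dimensional normed space. Each agent either ranks points by distance from her peak or is completely indifferent. For $n\ge 2d+1$, we determine all norms under which some onto rule cannot be manipulated by one or two agents who may exchange side payments. We call them \emph{chamber norms}; under each of them, a conic linear program provides such a rule. If $d\le2$, or if the norm is additive across two blocks of issues, the same norms are exactly those that admit an onto and pairwise strategy-proof rule. A three-dimensional example shows that some such restriction is needed. For $n\ge3$, we also characterize the onto rules that resist pairs with side payments on every metric space, and we show that when $d\ge2$ no norm admits an onto rule that resists all coalitions of at most three agents.
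\end{abstract}

\newpage
\section{Introduction}

A society has to choose a location, a budget, or some other policy with several dimensions. Some agents want the outcome to be close to their peaks. Others are completely indifferent, and we think of them as abstaining. For choice from an interval with single-peaked preferences and at least three agents, \citet{DPP} prove that the onto and pairwise strategy-proof rules are the target rules with a default. Their axiom is demanding because an indifferent agent loses nothing by lending her vote to someone else. It excludes both the median rule and dictatorship. Beyond the interval, the first question is therefore whether any rule survives. We ask how the answer depends on the norm with which agents measure distance.

We consider two incentive requirements. Under \emph{pairwise strategy-proofness}, no coalition of one or two agents can misreport so that one member gains and none loses. Under \emph{bribe-proofness}, no such coalition can reduce the sum of its members' costs, where an indifferent agent has cost zero and any other agent's cost is her distance to the outcome. The second requirement is the stronger one, and it is the relevant one when colluders can compensate each other.

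Our main result, Theorem~\ref{T1}, concerns a normed space of any finite dimension $d$ and a society of $n\ge2d+1$ agents. An onto and bribe-proof rule exists if and only if the norm is a \emph{chamber norm}. The unit ball of such a norm is built by truncating a convex cone and taking the convex hull of the resulting set and its negative. The normals of the truncating half-spaces must lie in a single cell, or chamber, of the dual cone. If $d\le 2$, or if costs are additive across two blocks of issues, the same characterization holds for pairwise strategy-proofness. In the additive case, a concession on one block takes the place of a side payment. We do not assume anonymity, continuity or translation invariance.

The dividing line differs from the familiar one between issue-by-issue voting and impossibility. The Manhattan norm is a chamber norm, but so are the maximum norm in every dimension and the trace norm on symmetric matrices. For $d\ge2$, no $\ell_p$ norm with $1<p<\infty$ is. Under a chamber norm, the following rule works: each agent who does not abstain accepts the translate of a fixed cone to her peak, and society minimizes a fixed linear function over the points that all of them accept.

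Three further results complete the analysis. Theorem~\ref{T2} describes all onto and bribe-proof rules on an arbitrary metric space when $n\ge3$. Theorem~\ref{T3} shows that, for $d\ge2$ and $n\geq 3$, no norm allows an onto rule to resist all coalitions of at most three agents. Proposition~\ref{P1} exhibits a three-dimensional norm that admits an onto and pairwise strategy-proof rule although it is not a chamber norm.

Strategy-proof choice in several dimensions has mostly been studied without abstention. \citet{BJ} and \citet{BGS} extend the median rules of \citet{Moulin} coordinate by coordinate, and \citet{PSS} study efficient and anonymous rules under Euclidean distance. The closest result on coalitions in normed spaces is that of \citet{TYZ}, who generalize the Euclidean theorem of \citet{BLL}. They show that in a strictly convex space of dimension at least two, a unanimous deterministic rule is dictatorial if no coalition can make all its members strictly better off. We allow every norm, and the possibilities that we find come from the flat parts of the unit sphere that strict convexity excludes. \citet{NTY} construct rules on certain graphs that resist misreports, abstention and false names by coalitions. The rules in Theorem~\ref{T2} are relatives of the supremum rules on semilattices of \citet{CM} and \citet{BM}, but our partial orders need not have suprema.

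Target rules come from the literature on solidarity. \citet{Thomson} and \citet{CT} derive them from efficiency together with replacement domination and population monotonicity, respectively. \citet{Vohra} and \citet{Klaus} treat trees, and Klaus also characterizes coordinatewise target rules in Euclidean spaces, using unanimity and strategy-proofness in place of efficiency. \citet{Gordon} shows that, on general domains and under mild additional conditions, solidarity implies coalitional strategy-proofness and makes the agents' names irrelevant. Our first lemmas are in the same spirit, although they start from incentives. Theorem~\ref{T3} adds to this literature: with at least three agents, efficiency and population monotonicity are incompatible under every norm in every finite dimension above one.

We borrow several tools. Option sets are due to Laffond and to \citet{BP}; see \citet{BLL}. The Lipschitz dependence of an agent's cost on her peak is used by \citet{TYZ}. Chambers of polyhedral cones are standard in parametric linear programming and the theory of triangulations \citep{DRS}. Base norms, which form one family of chamber norms, are classical in the theory of ordered vector spaces \citep{Ellis}. The main new step is to show that every onto and pairwise strategy-proof rule with at least three agents is governed, on some ball, by the translates of a single cone.

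Section~\ref{Model} sets up the model and Section~\ref{MR} states the characterizations. Section~\ref{Fail} examines stronger and weaker requirements, and Section~\ref{Conc} concludes. The Appendix contains the proofs.

\section{Model}\label{Model}

The set of alternatives is a metric space $(A,\rho)$, and the set of agents is $N=\{1,\dots,n\}$. A point $x$ is \emph{between} $p$ and $q$ if $\rho(p,x)+\rho(x,q)=\rho(p,q)$.

An \emph{active} agent has a peak $p\in A$ and bears the cost $c(p,x)=\rho(p,x)$ at outcome $x$. We identify her preference with her peak. An agent who \emph{abstains} has the completely indifferent preference $R^0$, with $c(R^0,x)=0$ for all $x$. Let $A_0=A\cup\{R^0\}$. A profile is an element $R$ of $A_0^n$, and $\tau(R)$ is the set of peaks of its active agents. For a nonempty coalition $T\subseteq N$ we write $R=(R_T,R_{-T})$. A short list such as $(p,q,r)$ denotes the profile in which the first agents report the listed peaks and all others abstain.

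\begin{defn}
A \emph{rule on $A$} is a map $f:A_0^n\to A$. It is \emph{onto} if its range is $A$.
\end{defn}

We say that $y$ \emph{improves on $x$ for $T$} at $R$ if $c(R_i,y)\le c(R_i,x)$ for all $i\in T$, with at least one strict inequality.

\begin{defn}
A rule $f$ \emph{resists} a coalition $T$ if there are no $R$ and $R'_T$ such that $f(R'_T,R_{-T})$ improves on $f(R)$ for $T$ at $R$. It is \emph{strategy-proof} if it resists all singletons, and \emph{pairwise strategy-proof} if it resists all $T$ with $|T|\le2$.
\end{defn}

\begin{defn}
A rule $f$ is \emph{bribe-proof} if, for all $R$, all $T$ with $|T|\le2$ and all $R'_T$,
\[
\sum_{i\in T}c\big(R_i,f(R)\big)\le\sum_{i\in T}c\big(R_i,f(R'_T,R_{-T})\big).
\]
\end{defn}

This adapts a notion of \citet{Schummer}; our version allows both agents to misreport. Every bribe-proof rule is pairwise strategy-proof.

\begin{defn}
A rule $f$ is \emph{efficient} if at no profile $R$ does an alternative improve on $f(R)$ for $N$. It is \emph{population monotonic} if $c(R_j,f(R^0,R_{-i}))\le c(R_j,f(R))$ for all $R$ and all $i\ne j$.\footnote{For efficient rules, this is equivalent to the usual requirement that the departure of one agent affect all remaining agents in the same direction.}
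\end{defn}

Throughout, $V$ is a real normed space of finite dimension $d\ge1$ with closed unit ball $B$. Its subsets carry the metric $\rho(p,x)=\nm{x-p}$. A \emph{region} is a convex subset of $V$ with nonempty interior, possibly $V$ itself.

\begin{defn}
The space $V$ is \emph{additive} if $V=V_1\oplus V_2$ for nonzero subspaces $V_1,V_2$ such that $\nm{v_1+v_2}=\nm{v_1}+\nm{v_2}$ whenever $v_1\in V_1$ and $v_2\in V_2$.
\end{defn}

The norms within the two blocks are arbitrary. For instance, society may choose the level of a public good together with a vector of other attributes, with the two costs added.

\section{Main Results}\label{MR}

A \emph{cone} is a nonempty set closed under multiplication by nonnegative scalars. A cone $K\subseteq V$ is \emph{proper} if it is closed and convex, has nonempty interior, and satisfies $K\cap(-K)=\{0\}$. Its dual $K^*$ consists of the linear functionals that are nonnegative on $K$. For $a\in K$, let
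\[
G(a)=\{\psi\in K^*:\psi(a)=0\}.
\]
These are the exposed faces of $K^*$, including $G(0)=K^*$. Let $e$ be a linear functional that is strictly positive on $K\setminus\{0\}$. The \emph{chamber} of $e$, denoted $C(e)$, is the intersection of all finite sums $G(a_1)+\dots+G(a_k)$ that contain $e$. If $K$ is polyhedral, $C(e)$ is the intersection of all cones that contain $e$ and are spanned by extreme rays of $K^*$.

\begin{defn}
A norm is a \emph{chamber norm} if there are a proper cone $K$, a functional $e$ strictly positive on $K\setminus\{0\}$, and a bounded set $\Gamma$ with $e\in\Gamma\subseteq C(e)$ such that
\begin{equation}\label{norm}
\nm{v}=\min\{\nu(a)+\nu(b): a,b\in K,\ v=a-b\},\qquad\text{where }\nu(a)=\sup_{\varphi\in\Gamma}\varphi(a).
\end{equation}
\end{defn}

Every such triple $(K,e,\Gamma)$ defines a norm. Indeed, $Q=\{a\in K:\nu(a)\le1\}$ is compact and convex with nonempty interior, and \eqref{norm} is the norm whose unit ball is the convex hull of $Q\cup(-Q)$.

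For a cone $K$ and a finite set $S\subset V$, let $U_K(S)=\bigcap_{p\in S}(p+K)$, with $U_K(\emptyset)=V$. We abbreviate $U_K(\tau(R))$ to $U_K(R)$.

\begin{defn}
Given $K$ and $e$ as above, a \emph{conic rule with a default} selects a minimizer of $e$ on $U_K(R)$ whenever some agent is active, and a fixed default point otherwise.
\end{defn}

Ties may be broken in any way, and in particular anonymously. If $V=\R$ and $K=\R_+$, the rule selects the largest peak, as a target rule with its target at $+\infty$ would.

\begin{theorem}\label{T1}
Let $V$ have dimension $d$ and let $n\ge2d+1$.
\begin{enumerate}
\item[(a)] There is an onto and bribe-proof rule on $V$ if and only if the norm is a chamber norm.
\item[(b)] Suppose that $V$ is additive or that $d\le2$. There is an onto and pairwise strategy-proof rule on $V$ if and only if the norm is a chamber norm.
\end{enumerate}
In both parts, the existence of such a rule on any one region of $V$ already forces a chamber norm. Conversely, under a chamber norm, the conic rules with a default for its $K$ and $e$ are onto and bribe-proof for every $n$.
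\end{theorem}

The next three examples illustrate the class.

\begin{example}[Base norms]\label{E1}
The choice $\Gamma=\{e\}$ is available for every $K$. It produces every norm for which some functional $e$ takes only the values $\pm1$ on the extreme points of $B$. To see this, let $K=\{a:e(a)=\nm a\}$ and write $v/\nm v$ as a convex combination of extreme points. Grouping the terms by sign gives $v=a-b$ with $a,b\in K$ and $\nm v=e(a)+e(b)$, and \eqref{norm} follows from the triangle inequality.

This covers the $\ell_1$ norm, with $e$ the sum of the coordinates, and the $\ell_\infty$ norm, with $e$ the first coordinate. It also covers the trace norm on real symmetric matrices, with $e$ the trace. In that case the rule selects a matrix $X$ of least trace such that $X-P$ is positive semidefinite for every reported peak $P$.
\end{example}

\begin{example}[Lattice norms]\label{E2}
If $K=\R^d_+$, then $C(e)=K^*$. We obtain all norms
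\[
\nm v=\nu(v_+)+\nu(v_-),
\]
where $v_+$ and $v_-$ are the positive and negative parts of $v$, and $\nu:\R^d_+\to\R$ is sublinear, nondecreasing, and positive away from the origin. We call these, written in any basis, \emph{lattice norms}. The rule takes the coordinatewise maximum of the peaks.
\end{example}

\begin{example}
Let $K^*$ be the cone over a convex polygon. The diagonals cut the polygon into cells. If $e$ lies over the interior of a cell, then $C(e)$ is the cone over that closed cell. The truncating normals can thus vary freely as long as they do not cross a diagonal.
\end{example}

We turn from the spaces to the rules. Here no linear structure is needed.

\begin{defn}\label{order}
A rule $f$ on a metric space $A$ is an \emph{order rule with a default} if there is a partial order on $A$ such that:
\begin{enumerate}
\item[(i)] any two alternatives have a common upper bound that is between them;
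\item[(ii)] whenever $\tau(R)\neq\emptyset$, the outcome $f(R)$ is an upper bound of $\tau(R)$, and $\rho(p,f(R))\le\rho(p,y)$ for every $p\in\tau(R)$ and every upper bound $y$ of $\tau(R)$.
\end{enumerate}
\end{defn}

\begin{theorem}\label{T2}
Let $A$ be any metric space and let $n\ge3$. A rule on $A$ is onto and bribe-proof if and only if it is an order rule with a default.
\end{theorem}

In several standard models, three agents are enough to decide existence.

\begin{corollary}\label{C1}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] If $d\ge2$ and the norm is strictly convex, or is differentiable away from the origin, then no region admits an onto and pairwise strategy-proof rule. For $d\ge2$, the space $\R^d$ with the $\ell_p$ norm admits one if and only if $p\in\{1,\infty\}$.
\item[(b)] A normed plane admits an onto and pairwise strategy-proof rule if and only if its norm is a lattice norm.
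\item[(c)] The simplex of divisions of a unit budget among $k\ge3$ projects, with the $\ell_1$ distance, admits an onto and bribe-proof rule if and only if $k=3$.
\end{enumerate}
\end{corollary}

Two remarks relate these results to target rules.

\begin{remark}
For $A=[0,1]$, our lemmas recover the necessity half of the theorem of \citet{DPP} on the smaller domain of distance-based preferences. Let $n\ge3$, let $f$ be onto and pairwise strategy-proof, and put $x=f(0,1)$. By Step~1 in the proof of Lemma~\ref{L3}, each agent accepts every point between her peak and $x$. So all active agents accept the projection of $x$ onto the interval spanned by their peaks. By Lemma~\ref{L2}, the outcome is at least as close as this projection to both extreme peaks, and hence equals it.
\end{remark}

\begin{remark}\label{Rlocal}
A target rule selects the largest peak when all peaks lie to the left of the target, and the smallest when they all lie to the right. A version of this holds for every rule covered by Theorem~\ref{T1}. Each nonempty open subset of the region contains a ball such that, when all peaks lie in that ball, every agent has the same cost as under one fixed conic rule. We verify this at the end of the proof of the theorem.
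\end{remark}

\section{Failure of Efficiency and the Role of Side Payments}\label{Fail}

On an interval, target rules are efficient and resist coalitions of every size \citep{DPP}. Neither property extends to higher dimensions.

\begin{theorem}\label{T3}
Let $A$ be a region in a normed space of dimension $d\ge2$, and let $n\ge3$. No rule on $A$ is both efficient and population monotonic. Consequently, no efficient rule on $A$ is pairwise strategy-proof, and no onto rule on $A$ resists all coalitions of at most three agents.
\end{theorem}

Under a chamber norm with $d\ge2$, the largest coalition size against which an onto rule can be protected is therefore exactly two.

We next show that the hypothesis on $V$ in Theorem~\ref{T1}(b) cannot be deleted. The form of the norm below is modeled on the twisted sums of \citet{KP}.

\begin{example}\label{E4}
On $\R^2_+$, let
\[
\nu(y)=y_1+y_2+\sqrt{y_1^2+y_2^2},\qquad \gamma(y)=-\frac{y_1^2y_2^2}{(y_1+y_2)^3},\qquad\gamma(0)=0.
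\]
For $\alpha>0$ and $(v,t)\in\R^2\times\R$, put
\[
\nm{(v,t)}=\nu(v_+)+\nu(v_-)+\alpha\,\big|t-\gamma(v_+)+\gamma(v_-)\big|.
\]
When the active agents have peaks $(p_i,t_i)$, the rule $f^*$ selects $(z^*,x^*)$, where $z^*$ is the coordinatewise maximum of the $p_i$ and
\[
x^*=\max_i\big(t_i+\gamma(z^*-p_i)\big).
\]
When everyone abstains, it selects the origin.
\end{example}

\begin{prop}\label{P1}
For all sufficiently small $\alpha>0$, Example~\ref{E4} defines a norm on $\R^3$ under which $f^*$ is onto and pairwise strategy-proof for every $n$. For $n\ge3$, this space admits no onto and bribe-proof rule. In particular, the norm is not a chamber norm.
\end{prop}

\section{Conclusion}\label{Conc}

When agents may abstain, the shape of the unit ball decides whether a spatial decision can be protected against two colluders. With at least $2d+1$ agents and side payments, an onto rule with this protection exists exactly for chamber norms. The same holds without side payments in the plane and in additive spaces. We have not classified the norms that admit an onto and pairwise strategy-proof rule in non-additive spaces of dimension at least three; Proposition~\ref{P1} shows that other norms appear there. Nor do we know how far the bound $2d+1$ can be lowered.

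\appendix
\section{Appendix}

We first attach to a rule a relation of acceptance between alternatives and use it to prove Theorem~\ref{T2}. We then show that in a normed space this relation is locally given by a cone. The remaining results follow from the study of that cone.

\subsection{Acceptance sets and the proof of Theorem \ref{T2}}

\begin{lemma}\label{L1}
Let $n\ge3$, and let $f$ be a rule on a metric space $A$ that is either onto and pairwise strategy-proof, or efficient and population monotonic. Then $f$ is population monotonic and selects the peak of a lone active agent. Moreover, there is a reflexive and antisymmetric relation $\preceq$ on $A$ with the following properties, where $O(p)=\{x:p\preceq x\}$.
\begin{enumerate}
\item[(a)] For any two distinct agents $i,j$, we have $p\preceq x$ if and only if $f$ selects $x$ when $i$ reports $p$, $j$ reports $x$, and all others abstain.
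\item[(b)] The point $f(p,q)$ is a nearest point of $O(p)$ to $q$ and a nearest point of $O(q)$ to $p$. No alternative improves on it for the two active agents.
\end{enumerate}
\end{lemma}

When $p\preceq x$, we say that $p$ \emph{accepts} $x$.

\begin{proof}
Suppose first that $f$ is onto and pairwise strategy-proof. If population monotonicity failed for $R$, $i$ and $j$, then $\{i,j\}$ could manipulate at $(R^0,R_{-i})$ by having $i$ report $R_i$. So $f$ is population monotonic under either hypothesis. We record two facts.

\emph{Dropping.} If the outcome is $x$ and some agent reports $x$, it remains $x$ when any other agents abstain. This follows from population monotonicity.

\emph{Adding.} If the outcome is $x$ and an abstaining agent switches to reporting $x$, it remains $x$. Under the first hypothesis this follows from strategy-proofness, and it holds even if the agent was active. Under the second, the new outcome is weakly worse than $x$ for all other agents, so efficiency forces it to be $x$.

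A lone active agent obtains her peak $x$ under an efficient rule. Under the first hypothesis, start from a profile with outcome $x$, let her report $x$, and drop the others.

(a) Write $p\preceq_{ij}x$ for the condition in (a). Suppose that it holds, and let $k$ be a third agent. Adding $k$ with peak $x$ and dropping $j$ gives $p\preceq_{ik}x$. Now let $k$ report $p$ instead, while $i$ reports $p$ and $j$ reports $x$, and call the outcome $z$. Population monotonicity gives $\rho(p,z)\ge\rho(p,x)$. If $z\ne x$, then $x$ improves on $z$ both for $N$ and for $\{j,k\}$, and this pair obtains $x$ when $k$ abstains. Either hypothesis is contradicted, so $z=x$. Dropping $i$ gives $p\preceq_{kj}x$.

Replacing one index at a time connects any two ordered pairs of distinct agents, so the relation does not depend on $(i,j)$. It is reflexive because $f(x,x)=x$. If $p\preceq x$ and $x\preceq p$, then $f(p,x)$ equals both $x$ and $p$, which proves antisymmetry.

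(b) Let $m=f(p,q)$. Adding a third agent with peak $m$ and dropping either of the first two shows that $m\in O(p)\cap O(q)$. Let $y\in O(p)$ and suppose that $\rho(q,y)<\rho(q,m)$. This contradicts strategy-proofness, since $f(p,y)=y$. Under the second hypothesis, let $z=f(p,q,y)$. Population monotonicity gives $\rho(p,z)\ge\rho(p,y)$ and $\rho(q,z)\ge\rho(q,m)>\rho(q,y)$, contradicting efficiency. Hence $m$ is nearest to $q$ in $O(p)$, and the other statement is symmetric. The last assertion follows from efficiency or from the fact that the two agents can obtain any alternative.
\end{proof}

Let $U(R)$ be the set of alternatives accepted by all peaks in $R$, and define $U(R_{-T})$ likewise. If there are no such peaks, the set is $A$.

\begin{lemma}\label{L2}
Let $n\ge3$ and let $f$ be onto and pairwise strategy-proof. For every profile $R$ and coalition $T$, we have $f(R)\in U(R)$ and
\[
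\{f(R'_T,R_{-T}):R'_T\in A_0^{T}\}=U(R_{-T}).
\]
In particular, $f(R)$ is a nearest point of $U(R)$ to each peak in $R$.
\end{lemma}

\begin{proof}
Let $x=f(R)$ and let $i$ be active. Have some $j\ne i$ report $x$, and drop everyone except $i$ and $j$. The outcome is still $x$, so $R_i\preceq x$. Thus $f(R)\in U(R)$ at every profile, which also gives the inclusion $\subseteq$.

For the reverse inclusion, one member $j$ of $T$ reports $x$ and the other members abstain. It is therefore enough to show that $f(x,R_{-j})=x$ whenever $x\in U(R_{-j})$. We use induction on the number of active agents other than $j$. Lemma~\ref{L1} covers the cases of zero and one. Otherwise, take two such agents $i,k$ and let $z=f(x,R_{-j})$. By induction, the outcome is $x$ if either of them abstains. Population monotonicity, applied to the departure of $k$, shows that $i$ weakly prefers $x$ to $z$. If $z\ne x$, then $\{i,j\}$ manipulates by having $i$ abstain. So $z=x$.

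The last statement follows from strategy-proofness, since $U(R)\subseteq U(R_{-i})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(\textbf{Only-if part}) Let $f$ be onto and bribe-proof. We first show that $\preceq$ is transitive. Let $p\preceq x\preceq y$ and $z=f(p,x,y)$. Agents 2 and 3 can obtain $x$, so
\[
\rho(x,z)+\rho(y,z)\le\rho(x,y).
\]
If agent 1 abstains, the outcome is $y$. Population monotonicity thus gives $\rho(x,z)\ge\rho(x,y)$. Hence $z=y$, and $p\preceq y$ by Lemma~\ref{L2}.

So $\preceq$ is a partial order, and Lemma~\ref{L2} gives condition (ii) of Definition~\ref{order}. At $(p,q)$, the two active agents can obtain $p$, at total cost $\rho(p,q)$. The upper bound $f(p,q)$ is therefore between $p$ and $q$, which is condition (i).

(\textbf{If part}) Let $f$ be an order rule with a default. If $x$ is the only peak, (ii) gives the outcome $x$, so $f$ is onto. Consider a profile $R$ and a coalition $T$ with $|T|\le2$. We may assume that $T$ has an active member. Let $p,q$ be the peaks of its active members, with $p=q$ if there is only one. Any outcome $y$ that $T$ can obtain is an upper bound of the peaks outside $T$.

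Apply (i) three times. Let $m$ be an upper bound of $p$ and $y$ between them, let $m'$ be one for $q$ and $y$, and let $z$ be one for $m$ and $m'$. By transitivity, $z$ is an upper bound of $\tau(R)$. Therefore
\begin{align*}
\rho(p,f(R))+\rho(q,f(R))&\le\rho(p,z)+\rho(z,q)\\
&\le\rho(p,m)+\rho(m,m')+\rho(m',q)\\
&\le\rho(p,m)+\rho(m,y)+\rho(y,m')+\rho(m',q)\\
&=\rho(p,y)+\rho(q,y).
\end{align*}
Hence $f$ is bribe-proof. This part holds for every $n$.
\end{proof}

\subsection{The local cone and the proof of Theorem \ref{T3}}

Call $u$ a \emph{part} of $v$ if $\nm v=\nm u+\nm{v-u}$.

\begin{lemma}\label{L3}
Let $A$ be a region, and let $f$ and $\preceq$ be as in Lemma~\ref{L1}. Every nonempty open subset of $V$ contained in $A$ includes an open ball $W$ for which there is a closed cone $K$, not necessarily convex, with $K\cap(-K)=\{0\}$ and
\begin{equation}\label{local}
p\preceq x\iff x-p\in K\qquad\text{for all }p,x\in W.
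\end{equation}
This cone has the following properties.
\begin{enumerate}
\item[(K1)] Every part of a vector in $K$ belongs to $K$.
\item[(K2)] Every $v\in V$ equals $a-b$ for some $a,b\in K$ with $\nm v=\nm a+\nm b$.
\item[(K3)] Every extreme point of $B$ belongs to $K\cup(-K)$.
\item[(K4)] If $d\ge2$, there are unit vectors $a,b\in K$ with $\nm{sa-tb}=s+t$ for all $s,t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $f(p,q)$ is between $p$ and $q$, since otherwise a point of the segment $[p,q]$ would improve on it for the two agents. Let $h(p,q)$ be the distance from $p$ to $O(q)$. By Lemma~\ref{L1}(b), the distances from $f(p,q)$ to $p$ and to $q$ are $h(p,q)$ and $h(q,p)$. Hence
\begin{equation}\label{split}
h(p,q)+h(q,p)=\nm{p-q},
\end{equation}
and $p\preceq x$ if and only if $h(x,p)=0$. In particular, $O(p)$ is closed in $A$. The function $h$ is $1$-Lipschitz in its first argument, so \eqref{split} gives
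\begin{equation}\label{lip}
|h(p,q)-h(p',q')|\le\nm{p-p'}+2\nm{q-q'}.
\end{equation}
If $p\preceq x$ and $r\in A$ is between $p$ and $x$, then $h(r,x)\ge h(p,x)-\nm{p-r}=\nm{r-x}$. By \eqref{split}, $h(x,r)=0$. That is,
\begin{equation}\label{betw}
p\preceq x\text{ and $r$ between $p$ and $x$}\quad\Longrightarrow\quad r\preceq x.
\end{equation}

\emph{Step 1: Segments in extreme directions.} Call a segment \emph{extreme} if it is parallel to an extreme point of $B$. The parts of an extreme point are multiples of it. So the only points between the ends of an extreme segment are the points of that segment.

Suppose that $p\preceq m$ and that $[p,m]$ is extreme. We claim that $x\preceq y$ whenever $p,x,y,m$ lie on the segment in this order. By \eqref{betw}, it is enough to show that $[p,m]\subseteq O(p)$. If not, the closed set $O(p)\cap[p,m]$ has a gap with endpoints $y',y''\in O(p)$, where $y'$ is the one nearer to $p$. Choose $r$ in the gap, strictly nearer to $y''$ than to $y'$. Then $f(p,r)\in O(p)\cap[p,r]\subseteq[p,y']$. So $y''$ is strictly nearer to $r$ than $f(p,r)$ is, contradicting Lemma~\ref{L1}(b).

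\emph{Step 2: Orienting all extreme directions on one ball.} Say that an extreme point $w$ of $B$ is \emph{positive} on a set if $x\preceq y$ for all $x,y$ in that set with $y-x\in\R_+w$. Put $\eta=1/12$.

Let $W_0\subseteq A$ be a nonempty open set and let $w$ be an extreme point. Take a nondegenerate segment $[p,q]\subset W_0$ parallel to $w$. The point $f(p,q)$ lies on it, is accepted by both ends, and differs from at least one of them. By Step~1, there are $o\in W_0$, $\varepsilon>0$ and $u\in\{w,-w\}$ such that $o-\varepsilon u\preceq o+\varepsilon u$ and the ball of radius $2\varepsilon$ about $o$ lies in $W_0$.

Let $\nm{x-o}<\eta\varepsilon$, and let $u'$ be an extreme point with $\nm{u'-u}\le\eta$. By \eqref{lip},
\[
h(x+\varepsilon u',\,x-\varepsilon u')\le h(o+\varepsilon u,\,o-\varepsilon u)+6\eta\varepsilon=\varepsilon/2.
\]
Hence $f(x-\varepsilon u',x+\varepsilon u')=x+tu'$ for some $t\ge\varepsilon/2$. By Step~1, $x\preceq x+su'$ for all $s\in[0,\varepsilon/2]$. So every such $u'$ is positive on the open ball of radius $\eta\varepsilon$ about $o$.

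Choose finitely many extreme points such that every extreme point is within $\eta$ of one of them. Apply the preceding argument to each in turn, always inside the ball last obtained. We end with an open ball $W^*$, inside the given open set, on which one of $w$ and $-w$ is positive for every extreme point $w$. By antisymmetry, exactly one is. From now on, ``positive'' refers to $W^*$.

\emph{Step 3: The orientations determine the relation.} Call an extreme point $w$ a \emph{component} of $v$ if $tw$ is a part of $v$ for some $t>0$, and hence for all smaller $t>0$. Every nonzero $v$ has a component, because $v/\nm v$ is a convex combination of extreme points. By the triangle inequality, a component of a part of $v$ is a component of $v$. Define
\[
K=\{v\in V:\text{every component of $v$ is positive}\}.
\]
This is a cone, it satisfies (K1), and $K\cap(-K)=\{0\}$.

Let $p,x\in W^*$ with $p\preceq x$, and let $w$ be a component of $x-p$. For small $t>0$, the point $x-tw$ lies in $W^*$ and is between $p$ and $x$. So $x-tw\preceq x$ by \eqref{betw}. By antisymmetry $-w$ is not positive, and therefore $w$ is. Thus $x-p\in K$.

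Let $W$ be concentric with $W^*$ and have one third of its radius. Let $p,x\in W$ with $x-p\in K$, and put $m=f(p,x)$. Since $m$ is between $p$ and $x$, it lies in $W^*$. Since $x\preceq m$, the previous paragraph gives $m-x\in K$. But $x-m$ is a part of $x-p$, so $x-m\in K$ as well. Hence $m=x$, that is, $p\preceq x$. This proves \eqref{local}.

\emph{Step 4: The remaining properties.} Let $o$ be the center of $W$. Near the origin, $K$ coincides with $O(o)-o$, so $K$ is closed. For small $\lambda>0$, the point $m=f(o,o+\lambda v)$ lies in $W$. The vectors $a=(m-o)/\lambda$ and $b=a-v$ then satisfy (K2). If $v$ is an extreme point, its parts $a$ and $-b$ are nonnegative multiples of it and are not both zero. This gives (K3).

If $d\ge2$, the unit sphere is connected. Its intersections with $K$ and $-K$ are disjoint, closed and nonempty, so some $v$ lies outside $K\cup(-K)$. The vectors $a,b$ that (K2) provides for this $v$ are both nonzero. A functional of norm one that takes the value $\nm v$ at $v$ takes the values $\nm a$ at $a$ and $\nm b$ at $-b$. Normalizing $a$ and $b$ gives (K4).
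\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Suppose that $f$ is efficient and population monotonic. Take $W$ and $K$ from Lemma~\ref{L3}, let $o$ be the center of $W$, and take $a,b$ from (K4). For small $\lambda>0$, the points
\[
p=o-\lambda a,\qquad q=o-\lambda b,\qquad r=o-\lambda(a+b)
\]
lie in $W$. Both $p$ and $q$ accept $o$, so $f(p,q)$ is within $\lambda$ of each by Lemma~\ref{L1}(b). Since $\nm{p-q}=2\lambda$, both distances equal $\lambda$. By population monotonicity, $f(p,q,r)$ is at distance at least $\lambda$ from $p$ and from $q$. But $r$ is at distance exactly $\lambda$ from each, so efficiency forces $f(p,q,r)=r$. Dropping agent 2 gives $p\preceq r$, and hence $-b\in K$. This contradicts $K\cap(-K)=\{0\}$.

An efficient rule is onto, so if it were pairwise strategy-proof it would be population monotonic by Lemma~\ref{L1}. Finally, suppose that an onto rule resists all coalitions of at most three agents. Let everyone but the first three agents abstain. By Lemma~\ref{L1}, the resulting three-agent rule is population monotonic, and its three agents can obtain any alternative. It is therefore efficient, which is impossible.
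\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The next lemma carries the incentive constraints from the ball $W$ to the whole space.

\begin{lemma}\label{L4}
Let $n\ge3$, let $f$ be an onto and pairwise strategy-proof rule on a region, and let $K$ be given by Lemma~\ref{L3}. For every profile $R\in(V\cup\{R^0\})^n$ with an active agent, there is $z\in U_K(R)$ such that, for every $T$ with $|T|\le2$:
\begin{enumerate}
\item[(a)] no point of $U_K(R_{-T})$ improves on $z$ for $T$;
\item[(b)] if $f$ is bribe-proof, no point of $U_K(R_{-T})$ gives $T$ a smaller total cost than $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first observe that if the peaks of a profile in the region are within $D$ of each other, then the outcome is within $nD$ of each of them. Let the active agents enter one at a time. The first obtains her peak. Each later entrant is at least as close to the new outcome as to the old one, since she could abstain. So the largest distance from the outcome to a peak of the full profile grows by at most $D$ at each step.

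Now let $D>0$ bound the distances between the peaks of $R$, and let $o$ be the center of $W$. Choose $\lambda>0$ so small that $o+\lambda y\in W$ for every $y$ within $2nD$ of a peak of $R$. Replace each peak $p$ by $o+\lambda p$, and write the outcome of $f$ as $o+\lambda z$. This outcome lies in $W$, so $z\in U_K(R)$ by Lemma~\ref{L2} and \eqref{local}.

A point $y$ violating (a) or (b) would be within $2nD$ of the peak of an active member of $T$. Then $o+\lambda y$ would lie in $W$ and be accepted by all rescaled peaks outside $T$. By Lemma~\ref{L2}, the coalition could obtain it, a contradiction.
\end{proof}

We call such a point $z$ a \emph{solution} for $R$. By (a), a solution is a nearest point of $U_K(R)$ to every peak. If $a\in K$, a solution for $(0,a)$ is nearest to $a$ in $K$, so it equals $a$. It is also nearest to $0$ in $a+K$. Therefore
\begin{equation}\label{mono}
\nm{a+b}\ge\nm a\qquad\text{for all }a,b\in K.
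\end{equation}

We also need the optimality condition for conic programs.

\begin{lemma}\label{L5}
Let $K$ be a proper cone, let $S\subset V$ be finite and nonempty, and let $x\in U_K(S)$. Then $x$ minimizes a linear functional $\varphi$ on $U_K(S)$ if and only if $\varphi\in\sum_{p\in S}G(x-p)$.
\end{lemma}

\begin{proof}
The point $x$ is a minimizer exactly when $-\varphi$ lies in the normal cone of $U_K(S)$ at $x$. If the interiors of finitely many convex sets have a common point, the normal cone of their intersection is the sum of their normal cones \citep[Corollary 23.8.1]{Rock}. A large multiple of an interior point of $K$ is interior to every $p+K$, and the normal cone of $p+K$ at $x$ is $-G(x-p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(\textbf{If part}) Let the norm be given by $(K,e,\Gamma)$, and order $V$ by $p\preceq x$ if $x-p\in K$. Since $\Gamma\subseteq K^*$, we have $\nu(a+b)\ge\nu(a)$ for $a,b\in K$. Hence $\nm a=\nu(a)$ on $K$. If $a,b$ attain the minimum in \eqref{norm} for $v=q-p$, then $p+a=q+b$ is an upper bound of $p$ and $q$ that is between them.

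Let $S$ be finite and nonempty. The set $U_K(S)$ is nonempty and closed, and $e$ has bounded sublevel sets on it, so $e$ has a minimizer there. Let $x$ be any minimizer. By Lemma~\ref{L5}, the sum $\sum_{p\in S}G(x-p)$ contains $e$. It therefore contains $C(e)$, and so $x$ minimizes every $\varphi\in\Gamma$ on $U_K(S)$. For $p\in S$ and $y\in U_K(S)$, it follows that
\[
\nm{x-p}=\nu(x-p)\le\nu(y-p)=\nm{y-p}.
\]
Thus every conic rule with a default is an order rule with a default. By the if part of Theorem~\ref{T2}, it is onto and bribe-proof for every $n$.

(\textbf{Only-if part}) Let $f$ be an onto and pairwise strategy-proof rule on a region of $V$. Assume that $f$ is bribe-proof, or that $V$ is additive, or that $d\le2$. Take $W$ and $K$ from Lemma~\ref{L3}. The first claim needs only $n\ge3$.

\begin{claim}\label{Cl1}
$K$ is a proper cone.
\end{claim}

\begin{proof}
By (K2), $K-K=V$. So it is enough to show that $K$ is convex.

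\emph{Case 1: $f$ is bribe-proof.} Let $a,b\in K$, and let $z$ be a solution for $(-a,0,b)$. Since $z\in b+K$, \eqref{mono} gives $\nm z\ge\nm b$. Since $0\in-a+K$, Lemma~\ref{L4}(b) for $T=\{2,3\}$ gives $\nm z+\nm{z-b}\le\nm b$. Hence $z=b$. As $z\in-a+K$, we get $a+b\in K$.

\emph{Case 2: $V=V_1\oplus V_2$ is additive.} Let $K_j=K\cap V_j$, and write $v_j$ for the projection of $v$ on $V_j$. By (K1), $K\subseteq K_1+K_2$. Conversely, let $v\in K_1+K_2$ and write $v=a-b$ as in (K2). By additivity, $\nm{v_j}=\nm{a_j}+\nm{b_j}$ for each $j$. So $-b_j$ is a part of $v_j$, while $b_j$ is a part of $b$. By (K1), $b_j\in K\cap(-K)$, so $b=0$ and $v\in K$. Thus $K=K_1+K_2$, and neither $K_j$ is $\{0\}$ because $K-K=V$.

Let $a,b\in K_1$, and choose $u\in K_2$ with $\nm u=\nm b$. Let $z$ be a solution for $(-a,u,b)$. Then $z_1\in b+K_1$ and $z_2\in u+K_2$. By \eqref{mono}, both $\nm{z_1}$ and $\nm{z_2}$ are at least $\nm b$. The costs of agents 2 and 3 at $z$ thus satisfy
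\[
\nm{z_1}+\nm{z_2-u}\ge\nm b,\qquad\nm{z_1-b}+\nm{z_2}\ge\nm{z_1-b}+\nm b.
\]
At the point $0\in-a+K$, each of them has cost $\nm b$. Lemma~\ref{L4}(a) forces $z_1=b$, and $z+a\in K$ gives $a+b\in K_1$. So $K_1$ is convex. By symmetry so is $K_2$, and hence so is $K$.

\emph{Case 3: $d\le2$.} If $d=1$, then $K$ is a half-line. Let $d=2$ and take $a,b$ from (K4). Let $\varphi$ be a functional of norm one with $\varphi(a-b)=2$. The set $E=\{u\in B:\varphi(u)=1\}$ is a segment containing the distinct points $a$ and $-b$. A relative interior point of $E$ has a positive multiple of every point of $E$ among its parts. By (K1), it lies in neither $K$ nor $-K$. Consequently $E=[a,-b]$ and $E\cap K=\{a\}$.

A solution for $(-a,-b)$ is within distance $1$ of both peaks, because $0\in U_K(\{-a,-b\})$. The peaks are at distance $2$, so both distances equal $1$. Hence every point of $U_K(\{-a,-b\})$ is at distance at least $1$ from both $-a$ and $-b$.

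Let $t\in[0,1]$, and let $z$ be a solution for $(-a,-b,-a-tb)$. The point $-t(a+b)$ lies in $-a-tb+K$, and by (K4) it is at distance exactly $1$ from both $-a$ and $-b$. Lemma~\ref{L4}(a) gives $\nm{z+a}=\nm{z+b}=1$. Since $\varphi(z+a)-\varphi(z+b)=2$, we have $z+a\in E\cap K$, so $z=0$. Therefore $a+tb\in K$. By symmetry $ta+b\in K$, so $K$ contains the convex cone spanned by $a$ and $b$. Every other point of the plane is either a nonzero point of the negative of this cone or a nonzero multiple of a relative interior point of $E$. None of these is in $K$. So $K$ is the convex cone spanned by $a$ and $b$.
\end{proof}

Let $\Gamma_0$ be the set of derivatives of the norm at those interior points of $K$ where it is differentiable. A finite convex function is differentiable on a dense set \citep[Theorem 25.5]{Rock}, so these points are dense in $K$. The derivative $\varphi$ at such a point $a$ has norm one and satisfies $\varphi(a)=\nm a$. By \eqref{mono}, it belongs to $K^*$. By density,
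\begin{equation}\label{sup}
\nm a=\sup_{\varphi\in\Gamma_0}\varphi(a)\qquad\text{for all }a\in K.
\end{equation}

\begin{claim}\label{Cl2}
Let $S\subset V$ with $1\le|S|\le d$, and let $\varphi_0,\dots,\varphi_k\in\Gamma_0$ with $k\le d$. These functionals have a common minimizer on $U_K(S)$.
\end{claim}

\begin{proof}
Let $\varphi_j$ be the derivative of the norm at the interior point $u_j$ of $K$. For $t=1,2,\dots$, the set
\[
S_t=S\cup\{-tu_0,\dots,-tu_k\}
\]
has at most $2d+1\le n$ points. Let $z_t$ be a solution for a profile with this set of peaks. Take any $y$ in the nonempty set $U_K(S)$. For large $t$ we have $y\in U_K(S_t)$, and hence
\[
\nm{z_t-p}\le\nm{y-p}\quad(p\in S),\qquad\nm{tu_j+z_t}\le\nm{tu_j+y}\quad(0\le j\le k).
\]
The first inequalities show that $(z_t)$ is bounded. Fix a subsequence converging to some $z\in U_K(S)$. By differentiability, $\nm{tu_j+x}-t\nm{u_j}$ tends to $\varphi_j(x)$ uniformly for $x$ in bounded sets. The second inequalities therefore give $\varphi_j(z)\le\varphi_j(y)$ for every $j$ and every $y\in U_K(S)$.
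\end{proof}

Choose a basis $\varphi_1,\dots,\varphi_k\in\Gamma_0$ of the linear span of $\Gamma_0$, and let $e$ be its average. Then $e\in K^*$. If $a\in K$ and $e(a)=0$, then every $\varphi_j$ vanishes at $a$. So does all of $\Gamma_0$, and $a=0$ by \eqref{sup}. Thus $e$ is strictly positive on $K\setminus\{0\}$.

\begin{claim}\label{Cl3}
$\Gamma_0\subseteq C(e)$.
\end{claim}

\begin{proof}
Let $\varphi_0\in\Gamma_0$ and suppose that $e\in G(a_1)+\dots+G(a_l)$. We must show that this sum contains $\varphi_0$. By Carath\'eodory's theorem for cones, $e$ lies in the sum of at most $d$ of these faces, so we may assume that $l\le d$. Let $S=\{-a_1,\dots,-a_l\}$. Then $0\in U_K(S)$, and by Lemma~\ref{L5} the point $0$ minimizes $e$ on this set.

By Claim~\ref{Cl2}, some $z\in U_K(S)$ minimizes all of $\varphi_0,\varphi_1,\dots,\varphi_k$. The numbers $\varphi_1(z),\dots,\varphi_k(z)$ are nonpositive and their average $e(z)$ is nonnegative, so they are all zero. Since $\varphi_0$ is in the span of $\varphi_1,\dots,\varphi_k$, also $\varphi_0(z)=0$. Hence $0$ minimizes $\varphi_0$ on $U_K(S)$. By Lemma~\ref{L5}, $\varphi_0\in G(a_1)+\dots+G(a_l)$.
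\end{proof}

Let $\Gamma=\Gamma_0\cup\{e\}$. This set is bounded, and $e\in\Gamma\subseteq C(e)$. By \eqref{sup}, the associated function $\nu$ equals the norm on $K$. Property (K2) and the triangle inequality now give \eqref{norm}. So the norm is a chamber norm.
\end{proof}

To verify Remark~\ref{Rlocal}, suppose that all peaks of $R$ are close enough to the center of $W$. By the bound in the proof of Lemma~\ref{L4}, $f(R)$ is close to the center too, so $f(R)\in U_K(R)$. The outcome of a conic rule for $(K,e)$ is at least as near to every peak as $f(R)$ is. It therefore lies in $W$, and hence in $U(R)$. By Lemma~\ref{L2}, the two outcomes give every agent the same cost.

\subsection{Proof of Corollary \ref{C1}}

\begin{proof}
(a) Suppose that such a rule exists, and take $a,b$ from (K4). The unit sphere contains the nondegenerate segment $[a,-b]$, so the norm is not strictly convex. For $t\ge0$ we have $\nm{a-tb}=1+t$ and, by \eqref{mono}, $\nm{a+tb}\ge1$. So the norm is not differentiable at $a$. The $\ell_p$ norms with $1<p<\infty$ are strictly convex, and Example~\ref{E1} covers $p=1$ and $p=\infty$.

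(b) Lattice norms are chamber norms. Conversely, if a rule exists, Claim~\ref{Cl1} shows that $K=\R^2_+$ in a suitable basis. By \eqref{mono}, the norm is nondecreasing on $K$. The vectors in (K2) satisfy $a\ge v_+$ and $b\ge v_-$, so $\nm v\ge\nm{v_+}+\nm{v_-}$. The triangle inequality gives equality.

(c) After a translation, the simplex is a region in $V=\{v\in\R^k:\sum_jv_j=0\}$. For $k=3$, use the coordinates $(s,t)=(v_1,-v_3)$. The norm is
\[
|s|+|t|+|t-s|=2\max\{0,s,t\}+2\max\{0,-s,-t\},
\]
which is a lattice norm. The conic rule gives project 1 the largest share proposed for it, project 3 the smallest share proposed for it, and project 2 the remainder. The remainder is nonnegative, as one sees by comparing with a proposal that maximizes the first share. With a default in the simplex, this is an onto and bribe-proof rule on the simplex.

Let $k\ge4$ and suppose that an onto and bribe-proof rule exists. By Claim~\ref{Cl1}, its cone $K$ is proper. Let $\mathbf 1_i$ be the $i$th coordinate vector. The vectors $(\mathbf 1_i-\mathbf 1_j)/2$ with $i\neq j$ are extreme points of $B$. By (K3) and properness, the condition $\mathbf 1_i-\mathbf 1_j\in K$ orders the projects linearly. Relabel them so that it holds for $i<j$. Then $\mathbf 1_1-\mathbf 1_2+\mathbf 1_3-\mathbf 1_4\in K$. This vector has $\mathbf 1_3-\mathbf 1_2$ as a part, so (K1) gives $\mathbf 1_3-\mathbf 1_2\in K$, a contradiction.
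\end{proof}

\subsection{Proof of Proposition \ref{P1}}

\begin{proof}
Both $\nu$ and $\gamma$ are positively homogeneous. Away from the origin, the partial derivatives of $\nu$ are at least $1$, and those of $\gamma$ are bounded in absolute value by some $L$. Along the segment $y_1+y_2=1$, the second derivative of $\nu$ is bounded below by a positive constant, and $\gamma$ is the polynomial $-y_1^2(1-y_1)^2$. So for all small $\alpha$ we have $2\alpha L<1$, and the functions $\nu^\pm=\nu\pm\alpha\gamma$ are sublinear and nondecreasing on $\R^2_+$. Also,
\begin{equation}\label{diag}
\partial_1\gamma+\partial_2\gamma=-\frac{2y_1y_2\big((y_1+y_2)^2-3y_1y_2\big)}{(y_1+y_2)^4}\le0.
\end{equation}
The function $H(v)=\nu^-(v_+)+\nu^+(v_-)$ is sublinear on $\R^2$, and
\begin{equation}\label{twist}
\nm{(v,t)}=\max\{H(v)+\alpha t,\ H(-v)-\alpha t\}.
\end{equation}
This is symmetric and sublinear, and the original formula shows that it vanishes only at the origin. So it is a norm. The rule $f^*$ selects a unanimous peak, so it is onto.

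\emph{Pairwise strategy-proofness.} Consider a coalition of at most two agents with active members $i$ and $j$, where $i=j$ if there is only one. Let $(z^*,x^*)$ be the truthful outcome and $(z,x)$ the outcome after a deviation. Every active outsider $k$ satisfies $z\ge p_k$ and $x\ge t_k+\gamma(z-p_k)$. The truthful cost of an active agent $l$ is
\[
\nu^-(z^*-p_l)+\alpha(x^*-t_l).
\]
If $l$ attains the maximum defining $x^*$, this cost also equals $\nu^+(z^*-p_l)-\alpha(x^*-t_l)$.

\emph{Case 1: A member, say $i$, attains the maximum defining $x^*$.} The truthful costs of $i$ and $j$ add up to $\nu^+(z^*-p_i)+\nu^-(z^*-p_j)+\alpha(t_i-t_j)$. By \eqref{twist}, their costs after the deviation add up to at least $H(p_i-z)+H(z-p_j)+\alpha(t_i-t_j)$. Since $z^*$ is at most the coordinatewise maximum of $z$, $p_i$ and $p_j$,
\[
z^*-p_i\le(z-p_i)_++(p_j-z)_+,\qquad z^*-p_j\le(z-p_j)_++(p_i-z)_+.
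\]
Apply $\nu^+$ to the first inequality and $\nu^-$ to the second, and add. By monotonicity and subadditivity,
\[
\nu^+(z^*-p_i)+\nu^-(z^*-p_j)\le H(p_i-z)+H(z-p_j).
\]
The total cost does not fall, so the deviation is not an improvement.

\emph{Case 2: An outsider $k$ attains the maximum defining $x^*$.} Put $u=z-z^*$, $|u|=|u_1|+|u_2|$ and $\Delta=\gamma(z-p_k)-\gamma(z^*-p_k)$. Then $x-x^*\ge\Delta\ge-L|u|$. By \eqref{twist}, the cost of an active member $l$ rises by at least
\begin{equation}\label{rise}
H(z-p_l)-H(z^*-p_l)+\alpha\Delta.
\end{equation}
In any coordinate where $u$ is negative, the maximum defining $z^*$ is attained by a member.

Suppose that one member $l$ attains it in all such coordinates. This includes the case $u\ge0$. Then $(z-p_l)_+=z^*-p_l+u_+$ and $(z-p_l)_-=u_-$. The partial derivatives of $\nu^\pm$ are at least $1-\alpha L$, so \eqref{rise} is at least $(1-2\alpha L)|u|$. Thus $l$ loses if $u\ne0$. If $u=0$, then \eqref{rise} is zero for both members, and neither gains.

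In the remaining case, $u=(-s,-s')$ with $s,s'>0$, and after relabeling, $i$ attains the maximum in the first coordinate and $j$ in the second. Since $\gamma$ vanishes on the axes, $H(v)=2|v_1-v_2|$ whenever $v_1v_2\le0$. A convex function that agrees with a linear function on an open set is everywhere at least that function. So $H(v)\ge2|v_1-v_2|$ for all $v$. It follows that \eqref{rise} is at least $2(s-s')+\alpha\Delta$ for $i$, and at least $2(s'-s)+\alpha\Delta$ for $j$.

To pass from $z^*-p_k$ to $z-p_k$ within $\R^2_+$, first subtract $\min\{s,s'\}$ from both coordinates and then subtract $|s-s'|$ from one. By \eqref{diag}, the first move does not lower $\gamma$. Hence $\Delta\ge-L|s-s'|$. If $s\ne s'$, one member loses. If $s=s'$, neither gains. So $f^*$ is pairwise strategy-proof.

\emph{No onto rule is bribe-proof.} Suppose that one exists for some $n\ge3$. Lemma~\ref{L3} and Claim~\ref{Cl1} give a proper cone $K$ satisfying (K1) and (K3).

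Let $v$ have positive coordinates and $\nu(v)=1$. The level curve of $\nu$ contains no segment, so $v$ is an extreme point of the unit ball of the planar norm $\nu(y_+)+\nu(y_-)$. The ball $B$ projects into that planar ball, and $(v,\gamma(v))$ is the only point of $B$ over $v$. Hence $(v,\gamma(v))$ is an extreme point of $B$. These points form a connected set, so by (K3) they all lie in $K$ or all lie in $-K$. The cone $-K$ is also proper and satisfies (K1), so we may assume the former. Being a closed cone, $K$ then contains the whole graph of $\gamma$ over $\R^2_+$.

The polynomial $-y_1^2(1-y_1)^2$ is neither convex nor concave on $[0,1]$. So the convex set $K$ contains a point $(v,t)$ with $v\in\R^2_+$ and $t>\gamma(v)$, and another with $t<\gamma(v)$. In each case $(0,t-\gamma(v))$ is a part of $(v,t)$. By (K1), $K$ contains the entire third coordinate axis. This contradicts $K\cap(-K)=\{0\}$. Finally, the norm is not a chamber norm, by the if part of Theorem~\ref{T1}.
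\end{proof}

\end{document}
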